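\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\inte}{\mathop{\rm int}\nolimits}
\newcommand{\R}{\mathbf{R}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf On the convex layers of random points in~a~high-dimensional convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite set is $1$-convex when it consists of a single convex layer. We study all the convex layers of $n$ independent uniform points in an arbitrary convex body $K\subset\R^d$. If $d\to\infty$ and $n^{1/d}\to\infty$, at any relative rate, then the peeling depth is asymptotically described by the hyperbolic affine sphere of $K$, and the number of layers is $(c(K)+o(1))n^{2/(d+1)}$ for an affine invariant $c(K)$. We prove that $1-o(1)\le c(K)\le 2\pi/e+o(1)$; the upper constant uses a recent sharp entropy inequality for log-concave densities. The ball and the simplex attain these bounds. We also show that the Calder--Smart peeling constant is asymptotic to $4\pi e/d$, and that for fixed $\ell\ge2$ and a spherical layer of fixed inner radius $r<\ell^{-1/2}$ the $\ell$-th convex layer appears at $n=(\ell+o(1))^{d/2}$.
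\end{abstract}

\section{Introduction}

For a finite set $M\subset\R^d$ put $M^1=M$, and obtain $M^{j+1}$ from $M^j$ by deleting the vertices of $\conv(M^j)$. The nonempty sets $M^j\setminus M^{j+1}$ are the \emph{convex layers} of $M$. Let $L(M)$ be their number, so that $M$ is $1$-convex exactly when $L(M)=1$. The \emph{depth} $h_M(x)$ of $x\in\R^d$ is the number of indices $j$ with $x\in\conv(M^j)$. Points of the $j$-th layer have depth $j$. By induction, $M\subset S$ implies $M^j\subset S^j$, so $h_M$ and $L(M)$ are monotone in $M$.

Let $B_d$ be the unit ball and $\gamma_d$ its volume. Throughout, $d\ge2$, the set $M_n=\{X_1,\ldots,X_n\}$ consists of independent uniform points in a convex body $K$ or in a spherical layer $B_d\setminus rB_d$, and
$$
m=d+1,\qquad N=n^{2/(d+1)}.
$$
The letters $C,C_0,C_1$ and the symbol $O(\cdot)$ refer to absolute constants; $C$ may change from line to line.

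In high dimension an exponentially large sample is $1$-convex. This fact underlies the stochastic separation theorems \cite{GT,GGT}. B\'ar\'any and F\"uredi \cite{BF} showed that in the ball $1$-convexity is lost at $n=2^{d/2}$, up to a power of $d$. For the spherical layer, Sidorov \cite{Sid} derived from the volume estimate of Elekes \cite{El} that
\begin{equation}\label{sid}
P(L(M_n)\ge2)\le\frac{n^2}{2^d(1-r^d)}.
\end{equation}

The opposite regime, with $d$ fixed and $n\to\infty$, has a separate theory. Dalal \cite{Dal} proved that the expected number of layers in the ball has order $N$. Calder and Smart \cite{CS} proved that the layers follow the affine normal flow. In particular, for the ball,
\begin{equation}\label{cs}
\frac{L(M_n)}{N}\to\alpha_d\,\frac{d+1}{2d\,\gamma_d^{2/(d+1)}}\qquad\mbox{almost surely.}
\end{equation}
Determining the constant $\alpha_d$ is their Problem 1.4. Individual outer layers are studied in \cite{CQ}. The constants in these works depend on $d$ in an unspecified way, so they do not tell what happens to a high-dimensional sample once it ceases to be $1$-convex. We answer this question with estimates that are uniform in $d$, $n$ and $K$.

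\section{Main results}

By a theorem of Cheng and Yau \cite{CY}, every convex body $K$ carries a unique continuous concave function $w_K$, smooth and positive in $\inte K$, such that
\begin{equation}\label{cy}
\det(-\nabla^2w_K)=w_K^{-d-2}\ \mbox{ in }\inte K,\qquad w_K=0\ \mbox{ on }\partial K.
\end{equation}
The hypersurface $\{(1,x)/w_K(x)\}$ is the hyperbolic affine sphere in the cone over $K$. Put
$$
u_K=\left(\frac{\gamma_d}{\Vol(K)}\right)^{2/m}w_K^2,\qquad c(K)=\max_K u_K.
$$
These quantities are affinely invariant. For example, $u_{B_d}(x)=1-|x|^2$.

\begin{Th}\label{shape}
For all $d\ge2$, $n\ge1$ and every convex body $K\subset\R^d$, with probability at least $1-e^{-d\sqrt N}$,
$$
\sup_{x\in K}\left|\frac{h_{M_n}(x)}{N}-u_K(x)\right|\le C\left(\frac{\log d}{d}+\frac1{\sqrt N}\right).
$$
On this event the same bound holds for $|L(M_n)/N-c(K)|$.
\end{Th}

The error tends to zero as soon as $d\to\infty$ and $n^{1/d}\to\infty$. The second condition is natural, since without it the number of layers is a bounded integer. No smoothness or symmetry of $K$ is assumed.

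The next theorem identifies the extremal bodies. We use the following inequality for log-concave probability densities $f$ on $\R^d$:
\begin{equation}\label{ent}
-\int f\log f\ \ge\ bd+\frac12\log\det\Cov(f).
\end{equation}
It holds with some absolute constant $b\in\R$ by the solution of the slicing problem, $\|f\|_\infty\sqrt{\det\Cov(f)}\le C^d$, due to Klartag and Lehec \cite{KL}. The sharp value $b=1$ is established in the preprint \cite{OA}. That preprint is needed only for the constant $2\pi/e$ in the upper bound below.

\begin{Th}\label{extr}
Every convex body $K\subset\R^d$ satisfies
$$
1-\frac{C\log d}{d}\le c(K)\le 2\pi e^{1-2b}+\frac{C\log d}{d},
$$
with $b$ as in {\rm(\ref{ent})}. With $b=1$ the upper constant is $2\pi/e=2.311\ldots$ Both bounds are asymptotically sharp: $c(B_d)=1$, and $c(\Delta_d)=2\pi/e+O(\log d/d)$ for the simplex $\Delta_d$.
\end{Th}

Thus, in the regime of Theorem \ref{shape}, the ball has asymptotically the fewest layers and the simplex the most, and their numbers differ only by the factor $2\pi/e$. This may be viewed as an asymptotic answer to the analogue of Sylvester's extremal problem for the number of layers. We do not claim exact extremality in a fixed dimension.

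For the spherical layer we can also treat a bounded number of convex layers.

\begin{Th}\label{layer}
Let $M_n$ be uniform in $B_d\setminus rB_d$, where $0\le r<1$, and let $\ell\ge2$.
\begin{enumerate}
\item[\rm1.] For all $d\ge2$ and $n\ge1$,
$$
P(L(M_n)\ge\ell)\le\frac1{\sqrt{\ell!}}\left(\frac{n}{(1-r^d)\,\ell^{d/2}}\right)^{\ell}.
$$
\item[\rm2.] If $\ell$, $r<\ell^{-1/2}$ and $\varepsilon>0$ are fixed, $d\to\infty$ and $n\ge(\ell+\varepsilon)^{d/2}$, then $P(L(M_n)\ge\ell)\to1$.
\item[\rm3.] If $r$ is fixed, $d\to\infty$ and $n^{1/d}\to\infty$, then $L(M_n)/N\to1-r^2$ in probability.
\end{enumerate}
\end{Th}

For $\ell=2$ and fixed $r$, part 1 has the same order as (\ref{sid}). So the threshold $2^{d/2}$ for $1$-convexity is the first term of the sequence of thresholds $2^{d/2},3^{d/2},4^{d/2},\ldots$

\begin{Sl}
Let $a>1$ be fixed, with $a^2$ not an integer. With probability tending to $1$ as $d\to\infty$, a uniform sample of $\lfloor a^d\rfloor$ points in $B_d$ has exactly $\lfloor a^2\rfloor$ convex layers.
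\end{Sl}
\textsc{Proof.} Take $r=0$. Apply part 1 with $\ell=\lfloor a^2\rfloor+1$ and, if $a^2>2$, part 2 with $\ell=\lfloor a^2\rfloor$. \qed

\begin{Sl}
The Calder--Smart constant satisfies $\alpha_d=\dfrac{4\pi e}{d}\left(1+O\left(\dfrac{\log d}{d}\right)\right)$.
\end{Sl}
\textsc{Proof.} Fix $d$ and let $n\to\infty$ in Theorem \ref{shape} for the ball. The limit in (\ref{cs}) is then $1+O(\log d/d)$. By Stirling's formula, $m\gamma_d^{2/m}=2\pi e+O(\log d/d)$. \qed

The proofs have a geometric and a probabilistic part. In Section 3 we estimate the caps cut from the level sets of $u_K$, with errors that remain under control in every dimension. In Section 4 we prove two estimates for peeling. They are combined in Section 5. Our upper bounds count chains of points in successive tangent half-spaces. This iterates Elekes's argument and corresponds to the strategy of the minimizing player in \cite{Dal,CS}. The classical inequalities of Blaschke--Santal\'o and Gr\"unbaum and the affine isoperimetric inequality can be found in \cite{Sch,Gr}.

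\section{The potential and its caps}

By affine invariance we normalize $\Vol(K)=n$. Put
$$
U=Nu_K=\gamma_d^{2/m}w_K^2,\qquad U_0=\max U,\qquad F=-\frac m2\log U,\qquad K_s=\{x\in K: U(x)\ge s\}.
$$
The sets $K_s$ are convex, and $F$ is convex and tends to $\infty$ at $\partial K$. Write $\|v\|_x^2=\langle\nabla^2F(x)v,v\rangle$, and let $\|\cdot\|_x^*$ be the dual norm. The following facts are essentially known \cite{Cal,Fox,Hil}. Property (\ref{hs}) is called strong self-concordance in \cite{LLV}.

\begin{Statement}
For $x\in\inte K$, $A=\nabla^2F(x)$ and $v\in\R^d$,
\begin{gather}
\|A^{-1/2}\,\partial_v\nabla^2F(x)\,A^{-1/2}\|_{HS}\le2\|v\|_x,\label{hs}\\
\|\nabla F(x)\|_x^*\le\sqrt m,\label{grad}\\
m^d\gamma_d^2\,U(x)^{-m}\le\det A\le m^m\gamma_d^2\,U(x)^{-m}.\label{det}
\end{gather}
Property {\rm(\ref{hs})} is inherited by restrictions to affine subspaces.
\end{Statement}
\textsc{Proof.} On the cone over $\{1\}\times K$ consider
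$$
\Phi(t,y)=-m\log\bigl(t\,w_K(y/t)\bigr)+\frac m2\log m.
$$
Equation (\ref{cy}) says that $\det\nabla^2\Phi=e^{2\Phi}$, so $\Phi$ is the canonical potential of the cone. The metric $\nabla^2\Phi$ has nonpositive Ricci curvature (\cite{Cal}; see \cite[Theorem 1.5]{Fox}). The Ricci tensor of a Hessian metric is $\frac14(\Phi_{ikl}\Phi_j{}^{kl}-\Phi_{ijk}\Phi^{kl}{}_l)$. The equation gives $\Phi_{kl}{}^l=2\Phi_k$, and logarithmic homogeneity gives $\Phi_{ijk}\Phi^k=2\Phi_{ij}$. Hence $\Phi_{ikl}\Phi_j{}^{kl}\le4\Phi_{ij}$, which is (\ref{hs}) for $\Phi$. Restricting a bilinear form to a subspace does not increase its Hilbert--Schmidt norm, and $F$ differs from $\Phi(1,\cdot)$ by a constant. This proves (\ref{hs}) and the last assertion.

By homogeneity, both the vector $(1,x)$ and the covector $\nabla\Phi(1,x)$ have norm $\sqrt m$ in the metric $\nabla^2\Phi(1,x)$. This gives (\ref{grad}). By Cramer's rule, $\det A/\det\nabla^2\Phi(1,x)$ is the squared norm of the linear functional $t$. It is at least $1/m$, because $t$ takes the value $1$ on $(1,x)$. It is at most $1$, because the unit ellipsoid of a self-concordant barrier lies in its domain, where $t>0$. Finally, $\det\nabla^2\Phi(1,x)=m^m\gamma_d^2U(x)^{-m}$. \qed

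We use the standard consequences of self-concordance \cite[Section 4.1]{Nes}. With $\rho=\|y-x\|_x$,
\begin{equation}\label{sc}
\rho-\log(1+\rho)\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le-\rho-\log(1-\rho).
\end{equation}
The upper bound requires $\rho<1$, and in that case $y\in\inte K$.

Let $x_0$ minimize $F$ and put $Z=\{F<F(x_0)+1\}=\{U>e^{-2/m}U_0\}$. If $\|\nabla F(x)\|^*_x\le1/2$, then (\ref{sc}) gives $F\ge F(x)+1/2-\log2$ everywhere. Hence
\begin{equation}\label{out}
\|\nabla F(x)\|_x^*\ge1/2\qquad\mbox{for }x\in\inte K\setminus Z.
\end{equation}
Also by (\ref{sc}), $Z$ lies in the ellipsoid $E=\{\|y-x_0\|_{x_0}\le3\}$. By (\ref{det}),
\begin{equation}\label{ell}
\sqrt e\,\Vol(E)\le\sqrt e\,3^dm^{-d/2}U_0^{m/2}\le(19U_0/m)^{m/2}.
\end{equation}

The inequalities (\ref{sc}) are accurate only when $\rho$ is small, whereas we need $\rho$ up to a small multiple of $\sqrt d$. The next two statements show that in this larger range the sublevel sets still have nearly the volume predicted by the quadratic approximation. The first is a symmetrization-type estimate for the Monge--Amp\`ere operator; compare \cite{BNT}.

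\begin{Statement}\label{up}
Let $\varphi$ be smooth and convex near a convex body $\Omega\subset\R^d$. If $0\le\varphi\le t$ and $\det\nabla^2\varphi\ge D>0$ on $\Omega$, then $\Vol(\Omega)\le2\gamma_d(2t)^{d/2}D^{-1/2}$.
\end{Statement}
\textsc{Proof.} By scaling we may take $D=1$. Let $\Omega_s=\{y\in\Omega:\varphi(y)\le s\}$, $V(s)=\Vol(\Omega_s)$ and $I(s)=\int_{\Omega_s}(s-\varphi)$. Then $I(0)=0$ and $I'=V$ almost everywhere.

Fix $s$ with $V=V(s)>0$. Let $z$ be the centroid of $\Omega_s$ and let $g$ be the support function of $\Omega_s-z$. For $y\in\Omega_s$, convexity gives
$$
g(\nabla\varphi(y))\le\langle\nabla\varphi(y),y-z\rangle+s-\varphi(y).
$$
By the divergence theorem, the integral over $\Omega_s$ of the first term on the right is at most $dI$. Thus $\int_{\Omega_s}g(\nabla\varphi)\le(d+1)I$.

The map $\nabla\varphi$ is injective and does not decrease volume. By the Blaschke--Santal\'o inequality, the set $\{y\in\Omega_s:g(\nabla\varphi(y))\le\rho\}$ therefore has volume at most $\rho^d\gamma_d^2/V$. Hence
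$$
(d+1)I\ge\int_0^\infty\left(V-\frac{\rho^d\gamma_d^2}{V}\right)_+d\rho=\frac d{d+1}\,\gamma_d^{-2/d}V^{1+2/d}.
$$
That is, $V\le(\beta I)^{d/(d+2)}$ with $\beta=(d+1)^2\gamma_d^{2/d}/d$. So the derivative of $(\beta I)^{2/(d+2)}$ is at most $2\beta/(d+2)$, and
$$
V(t)\le\left(\frac{2\beta t}{d+2}\right)^{d/2}=\gamma_d(2t)^{d/2}\left(1+\frac1{d(d+2)}\right)^{d/2}\le2\gamma_d(2t)^{d/2}.
$$
\qed

\begin{Statement}\label{low}
Let $\varphi$ be a smooth function with positive definite Hessian on a bounded convex domain in $\R^k$, $k\ge1$. Suppose that $\varphi$ tends to $\infty$ at the boundary and has property {\rm(\ref{hs})}, and that $\varphi(0)=0$, $\nabla\varphi(0)=0$, $\nabla^2\varphi(0)={\rm Id}$. Then for every $t>0$
$$
\Vol\{\varphi\le t\}\ge\frac2{k+2}\,\gamma_k(2t)^{k/2}e^{-2\sqrt{8tk}}.
$$
\end{Statement}
\textsc{Proof.} We use Moreau's proximal map. For $z\in\R^k$ let $Y(z)$ minimize $\varphi(y)+|z-y|^2/2$. Then $Y$ is the inverse of $y\mapsto y+\nabla\varphi(y)$. Its Jacobian matrix is $J=({\rm Id}+A)^{-1}$, where $A=\nabla^2\varphi(Y)$, and $J(0)={\rm Id}/2$.

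For a unit vector $v$, property (\ref{hs}) gives
$$
\partial_vJ=-JA^{1/2}TA^{1/2}J,\qquad\|T\|_{HS}\le2|A^{1/2}Jv|\le1.
$$
The eigenvalues of $AJ^2$ are at most $1/4$ and those of $AJ$ are at most $1$. Therefore $|\partial_v\tr J|\le\sqrt k/4$ and $|\partial_v\log\det J|\le\sqrt k$. Integrating from the origin,
\begin{equation}\label{jac}
|\tr J(z)-k/2|\le\sqrt k\,|z|/4,\qquad\det J(z)\ge2^{-k}e^{-\sqrt k|z|}.
\end{equation}

Put $\psi(z)=\varphi(Y)+|z-Y|^2/2-|z|^2/4$. Then $\psi(0)=0$, $\nabla\psi=z/2-Y$ and $\Delta\psi=k/2-\tr J$. Moreover,
$$
\varphi(Y)=\psi+\frac{|z|^2}4-\frac12\left|\frac z2+\nabla\psi\right|^2\le\frac{|z|^2}8+\psi-\frac12\langle z,\nabla\psi\rangle.
$$
Let $\bar\psi(\rho)$ be the mean of $\psi$ over the sphere $|z|=\rho$. The divergence theorem and (\ref{jac}) give $|\bar\psi'(\rho)|\le\rho^2/(4\sqrt k)$, and so $|\bar\psi(\rho)|\le\rho^3/(12\sqrt k)$. The mean of $\varphi(Y)$ over this sphere is thus at most
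$$
\frac{\rho^2}8\left(1+\frac{5\rho}{3\sqrt k}\right)\le\frac{\rho^2}8e^{2\rho/\sqrt k}.
$$
Take $R=\sqrt{8t}\,e^{-\sqrt{8t/k}}$. The mean of $\varphi(Y)$ over $RB_k$ is at most $kt/(k+2)$. Since $\varphi\ge0$, Markov's inequality shows that $\varphi(Y)\le t$ on a fraction at least $2/(k+2)$ of this ball. By (\ref{jac}), the image of that subset under $Y$ has volume at least $\frac2{k+2}\gamma_k(R/2)^ke^{-\sqrt kR}$. This implies the claim. \qed

We now apply these estimates to caps.

\begin{Statement}\label{caplow}
Let $0<\delta\le s\le U_0$. Every closed half-space $H$ that meets $K_s$ satisfies
$$
\Vol(H\cap K_{s-\delta})\ge\frac1{2m^3}\left(\delta e^{-8\sqrt{\delta/s}}\right)^{m/2}.
$$
\end{Statement}
\textsc{Proof.} Let $z$ maximize $U$ on $H\cap K$. Shrinking $H$ if necessary, we may assume that $z\in\partial H$. Increasing $s$ only strengthens the claim, so we may also assume that $s=U(z)$. Put $t=m\delta/(2s)$. The convex set $G=\{F\le F(z)+t\}$ is contained in $K_{s-\delta}$.

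Choose coordinates centered at $z$ and orthonormal for $\|\cdot\|_z$, in which $H=\{y_1\ge0\}$. The restriction of $F-F(z)$ to $\partial H$ satisfies the hypotheses of Statement \ref{low} with $k=d-1$. So in these coordinates $G\cap\partial H$ has $(d-1)$-dimensional volume at least
$$
\frac2m\,\gamma_{d-1}(2t)^{(d-1)/2}e^{-4m\sqrt{\delta/s}}.
$$
For $\eta=t/m\le1/2$, inequalities (\ref{grad}) and (\ref{sc}) give $F(\eta e_1)-F(0)\le\sqrt m\,\eta+\eta^2\le t$. Hence $G\cap H$ contains a cone of height $t/m$ over $G\cap\partial H$. Returning to the original coordinates by (\ref{det}), we obtain
$$
\Vol(G\cap H)\ge\frac{\gamma_{d-1}}{dm^2}(2t)^{m/2}e^{-4m\sqrt{\delta/s}}\cdot\frac{(s/m)^{m/2}}{\gamma_d}.
$$
It remains to note that $2ts/m=\delta$ and $\gamma_d\le2\gamma_{d-1}$. \qed

For $x\in\inte K\setminus Z$ let $H_x=\{y:\langle\nabla F(x),y-x\rangle\ge0\}$. By convexity, $U\le U(x)$ on $H_x\cap K$.

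\begin{Statement}\label{capup}
Put $a_0=6$ and $a_j=1/(ej)$ for $j\ge1$. For $x\in\inte K\setminus Z$ and every integer $j\ge0$,
$$
\int_{H_x\cap K}U(y)^{jm/2}\,dy\le4m^2\left(a_jU(x)^{j+1}\right)^{m/2}.
$$
\end{Statement}
\textsc{Proof.} For $\tau>0$ let $V(\tau)$ be the volume of $\Omega=\{y\in H_x\cap K:U(y)\ge e^{-\tau}U(x)\}$. We first show that
\begin{equation}\label{cap}
V(\tau)\le2m^{3/2}(\tau U(x))^{m/2}.
\end{equation}
On $\Omega$ we have $0\le F-F(x)\le t$, where $t=m\tau/2$. If $t\ge m^{-2}$, then Statement \ref{up} and (\ref{det}) give $V(\tau)\le2\tau^{d/2}U(x)^{m/2}$, which implies (\ref{cap}).

Suppose that $t<m^{-2}$. Since $\rho-\log(1+\rho)\ge\rho^2/(2+2\rho)$, inequality (\ref{sc}) shows that on $\Omega$
$$
\|y-x\|_x\le\sqrt{2t}\,(1+\sqrt2/m),\qquad0\le\langle\nabla F(x),y-x\rangle\le t.
$$
By (\ref{out}), in the norm $\|\cdot\|_x$ the set $\Omega$ lies in a cylinder of height $2t$ and radius $\sqrt{2t}(1+\sqrt2/m)$. Using (\ref{det}), $e^{\sqrt2}<5$ and $\gamma_{d-1}/\gamma_d\le\sqrt{m/(2\pi)}$, we get
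$$
V(\tau)\le5\gamma_{d-1}(2t)^{m/2}\,\frac{U(x)^{m/2}}{m^{d/2}\gamma_d}\le2m(\tau U(x))^{m/2}.
$$
This proves (\ref{cap}).

Let $j\ge1$ and $p=jm/2$. The integral in the statement equals
$$
U(x)^p\int_0^\infty pe^{-p\tau}V(\tau)\,d\tau\le2m^{3/2}\,\Gamma(m/2+1)\,p^{-m/2}U(x)^{p+m/2},
$$
and $\Gamma(m/2+1)\le2\sqrt m\,(m/2e)^{m/2}$. For $j=0$, contract $H_x\cap K$ towards $x$ by the factor $1/2$. Since $\sqrt U$ is concave and nonnegative, $U\ge U(x)/4$ on the contracted set. Hence $\Vol(H_x\cap K)\le2^dV(\log4)$. Now use (\ref{cap}) and $4\log4<6$. \qed

\section{Two estimates for peeling}

If $x\in M^{j+1}$, then $x$ is a convex combination of points of the $j$-th layer. This gives the following observation.

\medskip
\noindent$(*)$ \emph{Every closed half-space that contains a point of $M^{j+1}$ also contains a point of the $j$-th layer.}

\begin{Statement}\label{elekes}
Let $M$ consist of $n$ independent points whose densities are at most $f_0$ on an ellipsoid $E$, and put $\nu=nf_0\Vol(E)$. Then for $\ell\ge2$
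$$
P(L(M\cap E)\ge\ell)\le\frac{(\nu\,\ell^{-d/2})^\ell}{\sqrt{\ell!}}.
$$
\end{Statement}
\textsc{Proof.} We may take $E=B_d$. If $L(M\cap E)\ge\ell$, then by $(*)$ there are distinct $x_1,\ldots,x_\ell\in M\cap E$ with $\langle x_{j+1}-x_j,x_j\rangle\ge0$ for $j<\ell$. This inequality means that $x_j\in T(x_{j+1})$, where $T(y)$ is the ball with diameter $[0,y]$.

For $\theta$ uniform on the unit sphere, polar coordinates give
$$
\frac1{\gamma_d}\int_{T(y)}|x|^{(j-1)d}dx=\frac{b_j}j|y|^{jd},\qquad
b_j=\mathbf E(\theta_1)_+^{jd}=\frac{\Gamma(\frac d2)\Gamma(\frac{jd+1}2)}{2\sqrt\pi\,\Gamma(\frac{(j+1)d}2)}.
$$
Integrating over $x_1,\ldots,x_\ell$ in this order, we see that the expected number of such sequences is at most $\nu^\ell b_1\cdots b_{\ell-1}/\ell!$. By $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$ and Stirling's inequalities,
$$
b_1\cdots b_{\ell-1}\le\left(\frac d{8\pi}\right)^{\frac{\ell-1}2}\sqrt{(\ell-1)!}\;\frac{\Gamma(d/2)^\ell}{\Gamma(\ell d/2)}
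\le2^{-\frac{\ell-1}2}e^{\frac\ell{6d}}\sqrt{\ell!}\;\ell^{-\ell d/2}\le\sqrt{\ell!}\;\ell^{-\ell d/2}.
$$
\qed

The next statement says that peeling is hardly faster than repeated removal of caps of volume $Cd^2$. This volume does not depend on the number of steps, which is why $n$ can be arbitrarily large in Theorem \ref{shape}.

\begin{Statement}\label{perc}
There is an absolute constant $C_1\ge1$ with the following property. Let $K=Q_0\supset Q_1\supset\ldots\supset Q_{j_0}$ be nonempty compact convex sets. Suppose that, for $1\le j\le j_0$, every closed half-space that meets $Q_j$ cuts from $Q_{j-1}$ a part of volume at least $\lambda=C_1m^2$. Let $\Pi$ be a Poisson process of intensity $1/2$ in $K$, and put $W_0=K$ and $W_k=\conv(\Pi^k)$. Then
$$
p_k(j):=\sup_{x\in Q_j}P(x\notin W_k)\le e^{3k-m(j-k+1)}\qquad(k\ge0,\ 0\le j\le j_0).
$$
\end{Statement}
\textsc{Proof.} The hypothesis implies $Q_j\subset\inte Q_{j-1}$. It also implies that a half-space $\{\langle\theta,y\rangle\ge a\}$ meeting $Q_j$ cuts from $Q_{j-i}$ a volume at least $i\lambda$. Indeed, this part contains the $i$ non-overlapping sets
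$$
\bigl\{y\in Q_{l-1}:\langle\theta,y\rangle\ge\max\nolimits_{Q_l}\langle\theta,\cdot\rangle\bigr\},\qquad j-i<l\le j.
$$

We use induction on $k$, starting from $p_0=0$. The bound for $p_{k+1}(j)$ is trivial if $j\le k$, so let $j>k$ and $x\in Q_j$. For $1\le i\le j$ minimize over $v\in\R^d$ the differentiable function
$$
\int_{Q_{j-i}}(1+\langle v,y-x\rangle)_+\,dy.
$$
A minimizer exists because $x\in\inte Q_{j-i}$. The gradient vanishes there, so the convex body $D_i=\{y\in Q_{j-i}:1+\langle v,y-x\rangle\ge0\}$ has centroid $x$. By the first paragraph, $\Vol(D_i)\ge i\lambda$.

Call $i$ \emph{bad} if $\Vol(D_i\setminus W_k)>\Vol(D_i)/6$. By Fubini's theorem and Markov's inequality, this has probability at most $6p_k(j-i)$.

Condition on the first $k$ layers of $\Pi$. Adding or deleting points in $\inte W_k$ does not change these layers. So by the spatial Markov property, $\Pi^{k+1}$ is conditionally a Poisson process of intensity $1/2$ in $W_k$. Suppose that $i$ is not bad. By Gr\"unbaum's inequality, every closed half-space containing $x$ contains at least $1/e-1/6>1/5$ of the volume of $D_i\cap W_k$. By the $\varepsilon$-net theorem \cite{HW}, for a suitable integer $C_0$, a sample of $C_0d$ independent uniform points of $D_i\cap W_k$ meets all these half-spaces with probability at least $1/2$. In that case its convex hull contains $x$.

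The restriction of $\Pi^{k+1}$ to $D_i\cap W_k$ has mean size at least $i\lambda/3$. It therefore contains a superposition of $\lfloor i\lambda/(6C_0d)\rfloor$ independent uniform Poisson samples of mean size $2C_0d$. Each of them has $x$ in its convex hull with probability at least $1/4$. For large $C_1$ we conclude that the conditional probability of $x\notin W_{k+1}$ is at most $e^{-2mi}$.

Now split according to the smallest bad index, if there is one:
\begin{align*}
P(x\notin W_{k+1})&\le\sum_{i=1}^j6p_k(j-i)e^{-2m(i-1)}+e^{-2mj}\\
&\le6e^{3k-m(j-k)}\sum_{i\ge1}e^{-m(i-1)}+e^{-2mj}\le13\,e^{3k-m(j-k)}.
\end{align*}
Since $13<e^3$, the induction is complete. \qed

\section{Proofs of the theorems}

We begin with Theorem \ref{extr}, since the proof of Theorem \ref{shape} uses the bound $c(K)\le C$.

\medskip
\noindent\textsc{Proof of Theorem \ref{extr}.} Apply Section 3 with $n=1$, so that $\Vol(K)=1$, $U=u_K$ and $U_0=c(K)$. Assume that $0\in\inte K$.

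\emph{Upper bound.} Let $\Lambda(\theta)=\log\int_Ke^{\langle\theta,y\rangle}dy$. Its Legendre transform $\Lambda^*$ is the entropic barrier \cite{BE}; it is smooth and nonnegative on $\inte K$. If $x=\nabla\Lambda(\theta)$, then the density $e^{\langle\theta,y\rangle-\Lambda(\theta)}$ on $K$ has entropy $-\Lambda^*(x)$ and covariance $(\nabla^2\Lambda^*(x))^{-1}$. Put
$$
F_1=\Lambda^*+bd,\qquad F_2=F+\log(m^{m/2}\gamma_d).
$$
By (\ref{ent}) and (\ref{det}), $\det\nabla^2F_1\ge e^{2F_1}$ and $\det\nabla^2F_2\le e^{2F_2}$.

We compare these functions by the maximum principle; see \cite[Corollary 1.1]{Fox} for comparisons of this kind. For $0<\rho<1$ the function $G(x)=F_1(\rho x)+d\log\rho$ is bounded on $K$ and satisfies $\det\nabla^2G\ge e^{2G}$. The difference $G-F_2$ attains its maximum in $\inte K$. At that point $\nabla^2G\le\nabla^2F_2$, so $e^{2G}\le e^{2F_2}$. Hence $G\le F_2$ everywhere. Letting $\rho\to1$ gives $F_2\ge F_1\ge bd$, that is,
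$$
c(K)\le m\gamma_d^{2/m}e^{-2bd/m}=2\pi e^{1-2b}+O(\log d/d).
$$

\emph{Lower bound.} Let $0<s<e^{-2/m}U_0$ and $V(s)=\Vol(K_s)$. On $\partial K_s$ we have $|\nabla F|=m|\nabla U|/(2s)$. By (\ref{det}) and (\ref{out}), the Gauss curvature of $\partial K_s$ satisfies
$$
\mathcal K=\frac{\det\nabla^2F\,(\|\nabla F\|_x^*)^2}{|\nabla F|^m}\ge\frac{\gamma_d^2}{4m}\left(\frac2{|\nabla U|}\right)^m.
$$
The affine isoperimetric inequality states that $\int_{\partial K_s}\mathcal K^{1/m}\le d\gamma_d^{2/m}V^{1-2/m}$. Since $-V'=\int_{\partial K_s}|\nabla U|^{-1}$, we obtain $-(V^{2/m})'\le(4m)^{1/m}$. Integrating in $s$ and using (\ref{ell}),
$$
1\le(4m)^{1/m}U_0+\Vol(E)^{2/m}\le\left((4m)^{1/m}+\frac{19}m\right)c(K).
$$

\emph{Sharpness.} For the ball, $w_{B_d}=\sqrt{1-|x|^2}$ solves (\ref{cy}), so $c(B_d)=1$. The canonical potential of the positive orthant is minus the sum of the logarithms of the coordinates. So for $\Delta_d=\{x:x_i\ge0,\ \sum x_i\le1\}$ the solution is
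$$
w_{\Delta_d}=\sqrt m\,\bigl(x_1\cdots x_d\,(1-x_1-\ldots-x_d)\bigr)^{1/m}.
$$
Its maximum is $m^{-1/2}$. Hence $c(\Delta_d)=(\gamma_d\,d!)^{2/m}/m=2\pi/e+O(\log d/d)$. \qed

\noindent\textsc{Proof of Theorem \ref{shape}.} Normalize $\Vol(K)=n$, so that the sample points have density $1/n$. By Theorem \ref{extr}, $U_0\le CN$. Put $q=C_2\sqrt N$, where $C_2\ge2$ is a large absolute constant. We shall exclude four events, each of probability at most $\frac14e^{-d\sqrt N}$. We may ignore the null event that a sample point lies on $\partial K$.

\emph{Upper bound.} Let $x\in\inte K\setminus Z$. Call $(y_1,\ldots,y_\ell)\in(\inte K)^\ell$ a \emph{chain from $x$} if $y_1\in H_x$ and $y_{i+1}\in H_{y_i}$ for $i<\ell$. The function $U$ does not increase along a chain, so all its points lie outside $Z$. Integrate over $y_\ell,\ldots,y_1$ in this order, using Statement \ref{capup} with $j=0,\ldots,\ell-1$. Since $a_0\cdots a_{\ell-1}\le6\ell^{1-\ell}$, the set of chains from $x$ has $d\ell$-dimensional volume at most
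\begin{equation}\label{chain}
\left(6\ell\left(\frac{\kappa U(x)}\ell\right)^\ell\right)^{m/2},\qquad\kappa=(4m^2)^{2/m}=1+O\left(\frac{\log d}d\right).
\end{equation}

Condition on $X_i=x$ and take $\ell=\lceil\kappa U(x)+q\rceil$. If $h_{M_n}(x)>\ell$, then by $(*)$ there is a chain from $x$ formed by $\ell$ other, distinct sample points. The expected number of such chains is at most (\ref{chain}), and $(\kappa U(x)/\ell)^\ell\le e^{-q}$. Sum over the $n=N^{m/2}$ indices $i$. Outside an event of probability at most
$$
\bigl(6N(\kappa U_0+q+1)e^{-q}\bigr)^{m/2},
$$
we have
\begin{equation}\label{outer}
h_{M_n}(x)\le\kappa U(x)+q+1\qquad\mbox{for all }x\in M_n\setminus Z.
\end{equation}

Next let $\ell=\lceil52U_0/m+q\rceil$. By Statement \ref{elekes}, (\ref{ell}) and $\ell!\ge(\ell/e)^\ell$,
$$
P(L(M_n\cap E)\ge\ell)\le\left(\frac{19U_0}{m\ell}\right)^{m\ell/2}\le e^{-mq/2}.
$$
Exclude this event too. By (\ref{outer}), after $\lfloor\kappa U_0+q+1\rfloor$ peeling steps only points of $Z\subset E$ remain. Monotonicity then gives
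$$
L(M_n)\le\kappa U_0+52U_0/m+2q+1.
$$
On $Z$ we have $U\ge(1-2/m)U_0$. Together with (\ref{outer}) this shows that
$$
h_{M_n}(x)\le U(x)+CN\frac{\log d}d+Cq
$$
for every sample point $x$. The same inequality follows for all $x\in K$: if $h_{M_n}(x)=j\ge1$, then $x\in\conv(M_n^j)$, and so $U(x)\ge\min_{M_n^j}U$.

\emph{Lower bound.} If $N<24$ the claim is trivial, because $u_K\le C$. Let $N\ge24$. Extend the sample to an infinite sequence and put $\Pi=\{X_1,\ldots,X_\xi\}$, where $\xi$ is an independent Poisson variable of mean $n/2$. We have $P(\xi>n)\le e^{-n/6}\le\frac14e^{-d\sqrt N}$. Outside this event $h_{M_n}\ge h_\Pi$.

Put
$$
\kappa_1=(2C_1m^5)^{2/m}=1+O(\log d/d),\qquad s_j=\kappa_1\bigl(j+2e^8\sqrt j\bigr),
$$
and let $Q_j=K_{s_j}$ for all $j\ge0$ with $s_j\le U_0$. The increments $\delta_j=s_j-s_{j-1}$ satisfy $\delta_j\le s_j/j$ and
$$
\delta_j\ge\kappa_1\bigl(1+e^8/\sqrt j\bigr)\ge\kappa_1e^{8/\sqrt j}.
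$$
By Statement \ref{caplow}, a half-space meeting $Q_j$ cuts from $Q_{j-1}$ a volume at least $\kappa_1^{m/2}/(2m^3)=C_1m^2$. So Statement \ref{perc} applies.

If $Q_j\not\subset W_k$, then some closed half-space meets $Q_j$ and misses $W_k$. In that case $\Vol(Q_{j-1}\setminus W_k)\ge1$. By Markov's inequality,
$$
P(Q_j\not\subset W_k)\le np_k(j-1)\le ne^{3k-m(j-k)}.
$$
Take $k_j=\lfloor(j-q)/(1+3/m)\rfloor$ and sum over those $j$ for which $k_j\ge1$; there are at most $U_0$ of them. Outside an event of probability at most $U_0ne^{-mq}$, we have $h_\Pi\ge k_j$ on $Q_j$ for every $j$.

For $x\in K$ choose $j$ with $s_j\le U(x)<s_{j+1}$. Then $j\le U_0$ and $j+1>U(x)/\kappa_1-2e^8\sqrt{U_0+1}$. Therefore
$$
h_{M_n}(x)\ge k_j\ge U(x)-CN\frac{\log d}d-Cq.
$$

Since $n=N^{m/2}$ and $U_0\le CN$, the three exceptional probabilities that involve $q$ are at most $\frac14e^{-d\sqrt N}$ when $C_2$ is large. Dividing the two estimates by $N$ proves the first assertion. The second follows because $L(M_n)=\max h_{M_n}$. \qed

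\noindent\textsc{Proof of Theorem \ref{layer}.} Part 1 is Statement \ref{elekes} with $E=B_d$ and $\nu=n/(1-r^d)$.

\emph{Part 2.} By monotonicity we may assume that $(\ell+\varepsilon)r^2<1$ and $n=\lceil(\ell+\varepsilon)^{d/2}\rceil$. Then $nr^d\to0$, so a uniform sample of size $n$ in $B_d$ avoids $rB_d$ with probability tending to $1$. It therefore suffices to treat the ball.

Let $K=RB_d$ have volume $n$, and put $\delta=1+\varepsilon/(2\ell)$. As $N\to\ell+\varepsilon$, we have $\ell\delta<N$ for large $d$. For $0\le j\le\ell$ let $Q_j$ be the concentric ball of radius $R\sqrt{1-j\delta/N}$. A half-space meeting $Q_j$ cuts from $Q_{j-1}$ a set that contains a cone of base radius $R\sqrt{\delta/N}$ and height $R\delta/(2N)$. The volume of this cone is
$$
\frac{\gamma_{d-1}}{2d}R^d\left(\frac\delta N\right)^{m/2}\ge\frac{\delta^{m/2}}{4d},
$$
which exceeds $C_1m^2$ for large $d$. Statement \ref{perc} gives $P(0\notin W_\ell)\le e^{3\ell-m}\to0$. Thus $L(\Pi)\ge\ell$ with probability tending to $1$. As before, $\Pi$ can be coupled with $M_n$ so that $\Pi\subset M_n$ with probability at least $1-e^{-n/6}$.

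\emph{Part 3.} Let $Y_1,Y_2,\ldots$ be independent and uniform in $B_d$, and let $M_n$ consist of the first $n$ of them that lie outside $rB_d$. With probability tending to $1$ we have $M_n\subset\{Y_1,\ldots,Y_{2n}\}$. Apply Theorem \ref{shape} to these $2n$ points. It shows that every point of $M_n$ has depth at most $(1-r^2+o(1))N$.

For the reverse inequality fix $\rho\in(r,1)$ and put $S=\{Y_1,\ldots,Y_n\}$. By Theorem \ref{shape}, with probability tending to $1$ we have $\conv(S^k)\supset\rho B_d$ for some $k=(1-\rho^2-o(1))N$. The first $k$ layers of $S$ then avoid $rB_d$. Their union has $k$ layers and is contained in $M_n$, so $L(M_n)\ge k$. Finally let $\rho\to r$. \qed

\end{document}
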